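# RANDOM SAMPLE SIZES AND THE MINIMAL COST OF A TWO-STAGE EXPECTED OPPORTUNITY COST GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage procedure can select one of $k$ independent normal systems, with unknown and unequal variances $\sigma_i^2$, so that the expected opportunity cost is at most $\Delta$ for all means and variances. We ask how many replications this requires. Cost is measured by the coefficient of $\sum_i\sigma_i^2/\Delta^2$ in a uniform bound on the expected sample size. For a fixed first-stage size $n_0$ and allocations based on the sample variances, the smallest coefficient is asymptotic to $2\gamma\log k$ as $k\to\infty$. The constant $\gamma$ equals $2/\pi$ for $n_0=2$, lies between $0.4027$ and $0.4073$ for $n_0=3$, and tends to $1/3$ as $n_0$ grows. No two-stage procedure improves on $1/3$. The best nonrandom one-stage design with a known common variance has $\gamma=1$. Randomness in the sample sizes, including the randomness due to variance estimation, therefore lowers the cost of the guarantee when the selection rule is chosen suitably.

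## 1 INTRODUCTION

Two-stage selection procedures use a few initial replications to estimate the variance of each simulated system. They then try to equalize the standard errors of the sample means, and select the largest mean (Dudewicz and Dalal 1975, Rinott 1978). Chick (2003) showed that a procedure of this form, Procedure $OC_f$, bounds the expected opportunity cost for every configuration of the means. Chick and Wu (2005) developed the approach further, and Chick, Li, and Hong (2026) use such allocations to balance sampling and opportunity costs. We are not aware of work that finds the least sampling with which a two-stage procedure can give this guarantee.

Existing results suggest that estimating the variances is expensive. With a known common variance, equal allocation needs order $\log k$ replications per system. For a fixed first-stage size $n_0$, the classical two-stage procedures need order $k^{2/(n_0-1)}$ to guarantee a probability of correct selection (Jacobovic and Zuk 2017). The calibration of Procedure $OC_f$ adds $k-1$ pairwise bounds and needs order $k^2$.

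This paper finds the sharp cost of the opportunity cost guarantee for large $k$ and large variances. It is logarithmic in $k$ even when $n_0=2$, and its constant is *smaller* than that of equal allocation with a known variance. With $n_0=3$, the usual allocation proportional to the sample variance needs about 41% of that benchmark, once a minimum second-stage size is imposed and the selection rule is changed. Deliberate randomization lowers the fraction toward one third, which is optimal.

An informal argument explains the number. Suppose that one system is better than the others by $\delta$. It stands out from $k-1$ noisy competitors when it has about $2\sigma^2\log k/\delta^2$ replications. The guarantee permits it to be missed with probability $\Delta/\delta$. Give each system $U^2\cdot 2\sigma^2\log k/\Delta^2$ replications, where $U$ is uniform on $(0,1)$. The best system is then missed when $U<\Delta/\delta$, so the allowance is used in full for every $\delta\ge\Delta$, and $E[U^2]=1/3$. The work lies in covering all configurations of the means with estimated variances, and in showing that nothing does better.

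Several ingredients have precedents. Cohen (1958) studied random sample sizes in testing, and $1/U$ has the equal-revenue distribution of pricing theory (Hart and Nisan 2017). Tong and Wetzell (1979) and Bechhofer, Hayter, and Tamhane (1991) showed that equal standard errors need not maximize the probability of correct selection. For given unequal standard errors, Joo (2025) finds that the minimax regret rule penalizes noisy alternatives. Selection by lower confidence bounds is standard in offline bandits (Xiao et al. 2021), and Hassidim, Kupfer, and Singer (2020) use a random subset of alternatives as a safeguard. Bubeck, Munos, and Stoltz (2011) bound the opportunity cost of equal allocation. Multistage elimination can remove the factor $\log k$ (Even-Dar, Mannor, and Mansour 2006), but our lower bounds concern one and two stages only.

## 2 SELECTION PROCEDURES AND SAMPLING COST

This section defines the cost of a guarantee, states the main result, and describes a procedure that attains it.

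### 2.1 Setup and Main Result

The outputs $X_{i,j}$ of systems $i=1,\dots,k$ are independent and normal, with unknown means $\mu_i$ and variances $\sigma_i^2>0$. Ties among the means are allowed.

A *two-stage procedure* observes $n_0\ge2$ outputs of each system. It chooses finite total sample sizes $N_i\ge n_0$ from these outputs and an independent random seed $\xi$. It then selects a system $D$ using $\xi$ and all observed output. The procedure is *variance-based* if the $N_i$ depend on the first stage only through the sample variances $S_1^2,\dots,S_k^2$.

Let $OC=\max_i\mu_i-\mu_D$. A procedure is *valid* if $E[OC]\le\Delta$ for all means and variances. It has *rate* $c$ if, for some finite $b$,

$$E\Big[\sum_i N_i\Big]\le b+\frac{c}{\Delta^2}\sum_i\sigma_i^2\quad\text{for all means and variances.}\tag{1}$$

The rate governs the cost when the variances are large relative to $\Delta^2$. For example, Procedure $OC_f$ takes $N_i=\max\{n_0,\lceil g^2S_i^2\rceil\}$ and has rate $(g\Delta)^2$.

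Let $c_{\rm all}(k,n_0)$ be the infimum of the rates of valid procedures, and let $c_{\rm var}(k,n_0)$ be the infimum over valid variance-based procedures. By rescaling, neither depends on $\Delta$.

Write $\nu=n_0-1$, and let $W_\nu$ have the distribution of $\chi^2_\nu/\nu$. A positive random variable $\Psi$, independent of $W_\nu$, is a *$\nu$-multiplier* if

$$\Pr\big(\sqrt{\Psi W_\nu}\le t\big)\le t\quad\text{for all }t>0.\tag{2}$$

Define $\gamma_\nu$ to be the infimum of $E[\Psi]$ over all $\nu$-multipliers. Section 4 shows that $\gamma_1=2/\pi$, that $0.4027<\gamma_2<0.4073$, and that $\gamma_\nu$ is nonincreasing with limit $1/3$.

**Theorem 1** *As $k\to\infty$:*

*(a) for each fixed $n_0\ge2$, $\;c_{\rm var}(k,n_0)/(2\log k)\to\gamma_{n_0-1}$;*

*(b) for each fixed $n_0\ge2$, $\;\liminf c_{\rm all}(k,n_0)/(2\log k)\ge\gamma_{n_0}$;*

*(c) $\;\inf_{n_0}c_{\rm all}(k,n_0)/(2\log k)\to1/3$.*

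*The limit in (a) is approached by procedures with $b=k(n_0+\lceil\log^2k\rceil+1)$.*

Parts (a) and (b) together say that using the first-stage means is worth at most one additional first-stage replication, in this asymptotic sense.

### 2.2 A Procedure With Random Sample Sizes

The procedure below treats the systems that happen to be estimated precisely as a benchmark. Any other system must clearly beat that benchmark to be considered.

**Procedure $OC_r$**

1. Specify $\Delta$, $n_0\ge2$, a $\nu$-multiplier $\Psi$ with finite mean, $\epsilon\in(0,1]$, and an integer $f\ge1$. Set
$$a^2=f\big[(k/\epsilon)^{2/f}-1\big],\qquad \eta=\tfrac14\Pr(\Psi W_\nu\ge2/\epsilon^2),\qquad g=\frac{(1+2\epsilon)(1+a)+4/\eta}{\Delta},$$
with $a>0$.
2. First stage. Run $n_0$ replications of each system and compute $S_i^2$.
3. Draw independent copies $\Psi_1,\dots,\Psi_k$ of $\Psi$, and set $M_i=\max\{f+1,\lceil g^2\Psi_iS_i^2\rceil\}$.
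4. Second stage. Run $M_i$ new replications of system $i$. Let $Y_i$ be their mean, and let $\hat\sigma_i^2$ be the sample variance of the first $f+1$ of them. Set $\hat\tau_i=\hat\sigma_i/\sqrt{M_i}$ and $L_i=Y_i-a\hat\tau_i$.
5. Call system $i$ an *anchor* if $\hat\tau_i\le\epsilon/g$. Let $B$ be the largest $Y_i$ among anchors, or $-\infty$ if there are none.
6. Retain all anchors and all systems with $L_i>B$.
7. Select the retained system with the largest $Y_i$.

The number $\eta$ is positive because $W_\nu$ is unbounded, and it does not depend on $k$ or $f$. The multiplier may be a constant.

## 3 ANALYSIS

This section proves that Procedure $OC_r$ is valid and then derives matching lower bounds. We write $\Phi$ and $\phi$ for the standard normal distribution and density functions.

### 3.1 Opportunity Cost Bound

Label the systems so that $\mu_1\ge\dots\ge\mu_k$, and put $\delta_i=\mu_1-\mu_i$. Define

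$$V_i=\frac{\sqrt{\Psi_i}\,S_i}{\sigma_i},\qquad Z_i=\frac{Y_i-\mu_i}{\sigma_i/\sqrt{M_i}},\qquad \rho_i=\frac{\hat\sigma_i}{\sigma_i}.$$

We condition on the first stage and the multipliers, as in Stein (1945). Conditionally, the $Z_i$ are standard normal, the $\rho_i^2$ are distributed as $W_f$, and all of these are independent. Hence the $3k$ variables $V_i,Z_i,\rho_i$ are independent. Step 3 gives

$$|Y_i-\mu_i|\le\frac{|Z_i|}{gV_i},\qquad \hat\tau_i\le\frac{\rho_i}{gV_i},\qquad \mu_1-L_1\le\frac{|Z_1|+a\rho_1}{gV_1}.\tag{3}$$

For constants $x>0$ and $y,y'\ge0$, condition (2) and a union bound give

$$x\Pr\Big(\frac{y}{V_1}\ge x\Big)\le y,\qquad x\Pr\Big(\frac{y}{V_1}+\frac{y'}{V_i}\ge x\Big)\le2(y+y').\tag{4}$$

Finally, put $\beta=E[e^{-a^2\rho_i^2/2}]=(1+a^2/f)^{-f/2}$, which equals $\epsilon/k$ by Step 1. Then

$$\Pr(Z_i>a\rho_i)\le\frac\beta2,\qquad E\big[Z_i\mathbf 1_{(Z_i>a\rho_i)}\big]=E[\phi(a\rho_i)]=\frac{\beta}{\sqrt{2\pi}}.\tag{5}$$

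**Lemma 2** *Procedure $OC_r$ is valid for every $k\ge2$. It satisfies (1) with $c=(g\Delta)^2E[\Psi]$ and $b=k(n_0+f+1)$.*

**Proof:** The cost bound follows from $M_i\le f+1+g^2\Psi_iS_i^2$.

For validity, note first that $Y_D\ge B$, since anchors are retained. Also $Y_D\ge L_1$: either system 1 is retained, or $L_1\le B$. Let $B'\le B$ be the largest $Y_j$ among anchors $j\ge2$, or $-\infty$ if there are none. It is independent of system 1. We split the event $D\ne1$ into three cases.

*Case 1: $L_D>\mu_D$.* If $D=i$, then $Z_i>a\rho_i$. Since $Y_i\ge L_1$, (3) gives

$$\delta_i\le(\mu_1-L_1)+(Y_i-\mu_i)\le\frac{|Z_1|+a\rho_1}{gV_1}+\frac{|Z_i|}{gV_i}.$$

Condition on all the $Z_j$ and $\rho_j$, and apply (4) and then (5). This case contributes to $E[OC]$ at most

$$\frac2g\sum_{i\ge2}E\Big[(|Z_1|+a\rho_1+Z_i)\mathbf 1_{(Z_i>a\rho_i)}\Big]\le\frac{k(2+a)\beta}{g}=\frac{\epsilon(2+a)}g.$$

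*Case 2: $L_D\le\mu_D$ and $L_1\le B'$.* If $D$ is an anchor, then $\mu_D\ge L_D\ge B-a\epsilon/g$. Otherwise $\mu_D\ge L_D>B$. In both situations

$$OC\le(\mu_1-B')^++a\epsilon/g.$$

Moreover $\mu_1-B'\le\mu_1-L_1\le(|Z_1|+a\rho_1)/(gV_1)$. Condition on $B'$, $Z_1$ and $\rho_1$, and apply the first inequality in (4). This case contributes at most

$$\frac{E[|Z_1|+a\rho_1]+a\epsilon}{g}\le\frac{1+a+a\epsilon}g.$$

*Case 3: $L_D\le\mu_D$ and $L_1>B'$.* System 1 is retained, because either it is an anchor or $B=B'$. Thus $Y_D\ge Y_1>B'$. It follows that $D$ is not an anchor, so $\mu_D\ge L_D>B$.

Let $H_j$ be the event that $\rho_j\le\epsilon V_j$ and $Z_j\ge0$. Markov's inequality gives $\Pr(\rho_j^2\le2)\ge1/2$, so $\Pr(H_j)\ge\eta$. On $H_j$, system $j$ is an anchor and $B\ge Y_j\ge\mu_j$. Therefore $D=i$ is possible in this case only if $Y_i\ge Y_1$ and none of $H_2,\dots,H_{i-1}$ occurs. These requirements involve disjoint sets of systems.

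By (3) and (4), $\delta_i\Pr(Y_i\ge Y_1)\le2E[|Z_1|+|Z_i|]/g\le4/g$. This case therefore contributes at most

$$\sum_{i\ge2}(1-\eta)^{i-2}\,\frac4g\le\frac4{\eta g}.$$

The three contributions sum to $[(1+2\epsilon)(1+a)+4/\eta]/g=\Delta$. □

Case 3 uses pairwise bounds, as Chick (2003) does. The anchors reduce the effective number of comparisons from $k-1$ to $1/\eta$.

### 3.2 Replications That Every Procedure Needs

For $k\ge7$, put

$$z_k=\Phi^{-1}(1-1/k),\qquad s_k=z_k-\sqrt{z_k}>0,\qquad \alpha_k=\Phi(-\sqrt{z_k}).$$

Then $s_k^2\sim2\log k$ and $\alpha_k\to0$. Define the scaled sample sizes $R_i=\Delta\sqrt{N_i}/(s_k\sigma_i)$. The next lemma shows that they must nearly dominate a uniform variable. Its proof also covers one-stage designs, with $n_0=0$.

**Lemma 3** *Fix a valid procedure and a vector $\sigma$ of standard deviations. Let $P_0$ denote probability when all means are $0$. There are numbers $u_i(\sigma)\ge0$, with average at most $\alpha_k$, such that for all $i$ and all $t>0$,*

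$$P_0(R_i\le t)\le t+u_i(\sigma)+\frac{\sqrt{n_0}\,\Delta}{t\sigma_i}.\tag{6}$$

**Proof:** Let $q_i=P_0(D=i)$ and $u_i=\Phi(\Phi^{-1}(q_i)+s_k)$. This function of $q_i$ is concave, and $\sum_iq_i=1$. The average of the $u_i$ is therefore at most $\Phi(-z_k+s_k)=\alpha_k$.

Put $\delta=\Delta/t$ and $n=\lfloor(s_k\sigma_i/\delta)^2\rfloor$, so that $R_i\le t$ exactly when $N_i\le n$. We may assume that $n\ge n_0$. Let $P_1$ denote probability when $\mu_i$ is raised to $\delta$. Validity gives $P_1(D\ne i)\le t$.

The event $G=\{D=i,\ N_i\le n\}$ depends on system $i$ only through its first $n$ outputs, and $P_0(G)\le q_i$. By the Neyman–Pearson lemma,

$$P_1(G)\le\Phi\big(\Phi^{-1}(q_i)+\delta\sqrt n/\sigma_i\big)\le u_i.$$

Thus $P_1(N_i\le n)\le t+u_i$. The event $N_i\le n$ depends only on $\xi$ and the first stage. Their distributions under $P_0$ and $P_1$ differ in total variation by at most $\delta\sqrt{n_0}/\sigma_i$. □

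Now let all standard deviations equal $\sigma$, and let $I$ be an independent, uniformly chosen index. Integrating (6) gives

$$\frac{\Delta^2E_0[\sum_iN_i]}{k s_k^2\sigma^2}=E_0[R_I^2]\ge\int_0^{1-\alpha_k}2t\,P_0(R_I>t)\,dt\ge\frac{(1-\alpha_k)^3}{3}-\frac{2\sqrt{n_0}\,\Delta}{\sigma}.\tag{7}$$

Insert (1) and let $\sigma\to\infty$. For every $n_0$, we obtain

$$c_{\rm all}(k,n_0)\ge s_k^2(1-\alpha_k)^3/3.\tag{8}$$

### 3.3 The Effect of Estimating the Variances

Inequality (8) ignores the error in $S_i^2$. To account for it, we must cover procedures that pool information across systems or that are not scale invariant. We do so by averaging over scales, in the manner of the Hunt–Stein theorem (see Lehmann and Romano 2005).

**Lemma 4** *For fixed $n_0\ge2$, $\;\liminf_k c_{\rm var}(k,n_0)/s_k^2\ge\gamma_{n_0-1}$ and $\liminf_k c_{\rm all}(k,n_0)/s_k^2\ge\gamma_{n_0}$.*

**Proof:** Consider valid variance-based procedures that satisfy (1) with constants $b_k,c_k$, along a subsequence on which $c_k/s_k^2\to r<\infty$. We must show that $r\ge\gamma_\nu$.

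Put $\ell=\frac14\log(1/\alpha_k)$, so that $\ell\to\infty$ and $e^{2\ell}\alpha_k\to0$. Choose $\sigma_*$, depending on $k$, so large that $b_k\Delta^2\le\sigma_*^2$ and $\sqrt{n_0}\Delta/\sigma_*\le1/k$. Let $\pi$ be the distribution on $[\sigma_*,\sigma_*e^\ell]$ with density proportional to $\sigma^{-3}$. Put $w(\sigma)=\sigma^2/E_\pi[\sigma^2]$. Then $w\le e^{2\ell}$, and $\log\sigma$ is uniform under the reweighted distribution $w\pi$.

Define a probability $Q$ as follows. Choose $I$ uniformly, draw $\sigma_I$ from $w\pi$, and draw the other $\sigma_j$ independently from $\pi$. Then run the procedure with all means $0$.

Multiply (6) by $w(\sigma_i)$, and average over $i$ and over independent $\sigma_1,\dots,\sigma_k$ from $\pi$. This gives

$$Q(R_I\le t)\le t+e^{2\ell}\alpha_k+\frac1{kt}.\tag{9}$$

The weight $w(\sigma_i)$ cancels the factor $\sigma_i^{-2}$ in $R_i^2$, so (1) gives

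$$E_Q[R_I^2]\le\frac{\Delta^2b_k+kc_kE_\pi[\sigma^2]}{ks_k^2E_\pi[\sigma^2]}\le\frac{c_k+1}{s_k^2}.\tag{10}$$

Let $W=S_I^2/\sigma_I^2$ and $\zeta=(I,\xi,(S_j)_{j\ne I})$. Under $Q$, the variables $\sigma_I$, $W$ and $\zeta$ are independent, and $W$ is distributed as $W_\nu$. Since the procedure is variance-based,

$$R_I^2=\psi_k(S_I,\zeta)\,W,\qquad\text{where }\psi_k(S_I,\zeta)=\frac{\Delta^2N_I}{s_k^2S_I^2}.$$

Given $W$ and $\zeta$, the variable $\log S_I$ is the uniform variable $\log\sigma_I$ shifted by $\frac12\log W$. The distributions of $(S_I,\zeta,W)$ and $(\sigma_I,\zeta,W)$ therefore differ in total variation by at most $E|\log W|/(2\ell)$, which tends to $0$.

The variable $\psi_k(\sigma_I,\zeta)$ is independent of $W$. Along a further subsequence it converges in distribution on $[0,\infty]$ to some $\Psi$. Hence $R_I^2$ converges in distribution to $\Psi W_\nu$, with independent factors.

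By (9) and the portmanteau theorem, $\Pr(\sqrt{\Psi W_\nu}<t)\le t$ for all $t>0$. This implies (2) and that $\Psi>0$ almost surely. By (10) and Fatou's lemma, $E[\Psi]=E[\Psi W_\nu]\le r$. Thus $r\ge\gamma_\nu$.

For a general two-stage procedure, replace $S_I^2$ by $\sum_{j\le n_0}X_{I,j}^2/n_0$. Let $\zeta$ consist of $I$, $\xi$, the first-stage output of the other systems, and the direction of the vector $(X_{I,1},\dots,X_{I,n_0})$. Because the means are $0$, the same independence holds, with $W$ distributed as $W_{n_0}$. The rest of the argument is unchanged. □

**Proof of Theorem 1:** Fix $n_0$, $\Psi$ and $\epsilon$, and take $f=\lceil\log^2k\rceil$. Then $a^2\sim2\log k$ while $\eta$ stays fixed. Lemma 2 gives a rate asymptotic to $(1+2\epsilon)^2E[\Psi]\cdot2\log k$. Letting $\epsilon\to0$ and $E[\Psi]\to\gamma_\nu$ proves the upper bound in (a). Lemma 4 proves the lower bound in (a), and (b). Part (c) follows from (8), part (a), and the limit $\gamma_\nu\to1/3$ in Lemma 6 below. □

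### 3.4 Known Variance and a Fixed Budget

The saving does not rely on letting the total number of replications fluctuate.

**Corollary 5** *Suppose that the systems have a known common variance $\sigma^2$. Consider one-stage designs with $\sum_iN_i\le T$ surely, and arbitrary selection rules. As $k\to\infty$ and $T/k\to\infty$, the minimax value of $E[OC]$ is asymptotic to*

$$\sigma\sqrt{\frac{2k\log k}{T}}\ \text{ for nonrandom sample sizes},\qquad \sigma\sqrt{\frac{2k\log k}{3T}}\ \text{ if sample sizes may be random}.$$

**Proof:** Let $\Delta$ be the worst-case $E[OC]$ of a design. Inequality (7) with $n_0=0$ gives the second lower bound. If the $N_i$ are nonrandom, letting $t\downarrow R_i$ in (6) gives $R_i\ge1-u_i$. Then $E[R_I^2]\ge(1-\alpha_k)^2$, which gives the first lower bound.

Under equal allocation and selection of the largest sample mean, $E[OC]$ is at most the expected maximum estimation error. This is at most $\sigma\sqrt{2\log k/\lfloor T/k\rfloor}$, which proves the first upper bound.

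For the second, fix $\epsilon\in(0,1)$. Let $\Psi$ equal $\epsilon^{-2}$ with probability $\epsilon^3$, and $U^2$ otherwise. Then $\Pr(\sqrt\Psi\le t)\le t$ and $E[\Psi]\le1/3+\epsilon$. Define $g$ by $g^2\sigma^2k(1/3+2\epsilon)=T-k$. Use Steps 4–7 with $M_i=\lceil g^2\Psi_i\sigma^2\rceil$, $\hat\sigma_i=\sigma$ and $a^2=2\log(k/\epsilon)$.

The proof of Lemma 2 applies with $V_i=\sqrt{\Psi_i}$, $\rho_i=1$ and $\eta=\epsilon^3/2$. It gives $E[OC]\le[(1+2\epsilon)(1+a)+8/\epsilon^3]/g$.

By the law of large numbers, the drawn allocation exceeds $T$ with probability $o(1)$. In that event, use equal allocation instead. This adds $o(\sigma\sqrt{k\log k/T})$ to the bound. Now let $\epsilon\to0$. □

## 4 TABLE FOR PROCEDURE $OC_r$

This section evaluates the constants in Theorem 1. For $\nu\ge2$, put

$$\lambda_\nu=E[W_\nu^{-1/2}]=\sqrt{\nu/2}\;\frac{\Gamma((\nu-1)/2)}{\Gamma(\nu/2)}.$$

**Lemma 6** *The sequence $\gamma_\nu$ is nonincreasing with limit $1/3$, and $\gamma_\nu\le\lambda_\nu^2/3$ for $\nu\ge2$. Furthermore,*

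$$\gamma_1=\frac2\pi,\qquad \frac{4e}{27}\le\gamma_2\le\max_{y>0}\frac{(1-e^{-y})^2}{y}.$$

**Proof:** The variable $W_\nu$ is distributed as $JW_{\nu+1}$, where $J$ is an independent scaled beta variable with mean 1. If $\Psi$ is a $\nu$-multiplier, then $J\Psi$ is a $(\nu+1)$-multiplier with the same mean. This proves monotonicity.

Condition (2) says that $\sqrt{\Psi W_\nu}$ stochastically dominates $U$, so $E[\Psi]\ge1/3$. The variable $\lambda_\nu^2U^2$ is a multiplier, since

$$\Pr(\lambda_\nu U\sqrt{W_\nu}\le t)\le tE[W_\nu^{-1/2}]/\lambda_\nu=t.$$

For $\nu>2$ we have $\lambda_\nu^2\le E[1/W_\nu]=\nu/(\nu-2)$, which gives the limit.

For $\nu=1$, the density of $\sqrt{W_1}$ has its maximum $\sqrt{2/\pi}$ at zero, so the constant $2/\pi$ is a multiplier. Conversely, divide (2) by $t$ and let $t\to0$. The inequalities of Fatou and Jensen give

$$1\ge\sqrt{2/\pi}\,E[\Psi^{-1/2}]\ge\sqrt{2/(\pi E[\Psi])}.$$

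For $\nu=2$, the variable $W_2$ is standard exponential. A constant $\psi$ is a multiplier exactly when $(1-e^{-y})^2\le\psi y$ for all $y>0$. Conversely, (2) and the inequality $e^{-x}\le1/(ex)$ give

$$1-t\le E[e^{-t^2/\Psi}]\le E[\Psi]/(et^2).$$

Taking $t=2/3$ completes the proof. □

Table 1 lists the resulting multipliers. For $n_0=2$, allocation proportional to the sample variance is asymptotically optimal among variance-based allocations. For $n_0=3$, it is within 1.2% of optimal. In both cases the error in $S_i^2$ supplies the randomization.

**Table 1: Multipliers for Step 1 and Bounds on the Optimal Constant**

| $n_0$ | Multiplier $\Psi$ | Upper bound on $\gamma_{n_0-1}$ | Lower bound on $\gamma_{n_0-1}$ |
|---|---|---|---|
| 2 | $2/\pi$ | $2/\pi$ | $2/\pi$ |
| 3 | $0.4073$ | $0.4073$ | $0.4027$ |
| 10 | $1.198\,U^2$ | $0.3994$ | $1/3$ |
| 20 | $1.086\,U^2$ | $0.3620$ | $1/3$ |

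## 5 WOULD A SMALLER CHANGE TO PROCEDURE $OC_f$ SUFFICE?

With a constant multiplier, Procedure $OC_r$ differs from Procedure $OC_f$ in two essential ways. It imposes a minimum second-stage size, and it changes the selection rule. This section shows that neither change suffices alone, and then gives a simpler rule for finite $k$.

### 5.1 Both Changes Are Needed

**Lemma 7** *Suppose that a valid procedure takes $N_i=\max\{m,\lceil g^2S_i^2\rceil\}$, with $m\ge n_0$. Suppose also that either $m=n_0$, or the largest overall sample mean is selected. Then $g\Delta\ge Ck^{1/\nu}$ for all large $k$, where $C>0$ depends only on $n_0$.*

**Proof:** Take $\Delta=1$. First let $m=n_0$, and put $h=\max\{g,1\}$. Under $P_0$, let every system be standard normal. Under $P_i$, change system $i$ to have standard deviation $1/(2h)$ and a mean drawn uniformly from $[4,5]$.

Let $G_i$ be the event that $S_i\le1/h$ and that the first-stage mean of system $i$ lies in $[2,7]$. Validity gives $P_i(D\ne i)\le1/4$. The inequalities of Markov and Chebyshev give $P_i(G_i^c)\le1/4+1/16$. Hence $P_i(D=i,G_i)\ge1/4$.

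On $G_i$, system $i$ receives no second stage. Describe its first stage by the sample mean and $\nu$ orthonormal residual coordinates. Under $P_i$, their joint density is at most $(2h)^\nu$. Under $P_0$, it is bounded below on $G_i$ by a positive constant that depends only on $n_0$. Therefore $P_0(D=i)\ge C'h^{-\nu}$, with $C'>0$ depending only on $n_0$. Summing over $i$ gives $h^\nu\ge C'k$.

Now suppose that the largest sample mean is selected, and let a common variance tend to infinity. The estimation errors, multiplied by $g$, converge in distribution to independent Student variables $T_i$ with $\nu$ degrees of freedom. Placing system 1 a distance $x/g$ above all the others shows that

$$g\Delta\ge x\Pr\Big(\max_{i\ge2}T_i-T_1>x\Big)\quad\text{for all }x>0.\tag{11}$$

Take $x$ to be the upper $1/k$ quantile of $T_1$, which has order $k^{1/\nu}$. The probability in (11) is then at least $\frac12[1-(1-1/k)^{k-1}]\ge\frac14$. □

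### 5.2 A Simpler Rule for Finite $k$

The term $4/\eta$ in Step 1 is negligible only for very large $k$. The following variant does not attain the optimal constant, but it avoids that term.

**Lemma 8** *Let $n_0\ge3$, and choose $a,g>0$ and an integer $f\ge1$. Run Steps 2–4 with $\Psi=1$, and select the system with the largest $L_i$. For all means and variances,*

$$E[OC]\le\frac{\lambda_\nu}{g}\Big[a+\frac{k}{\sqrt{2\pi}}\,(1+a^2/f)^{-f/2}\Big].$$

**Proof:** Since $L_D\ge L_1$, we have $OC\le(\mu_1-L_1)+\sum_i(L_i-\mu_i)^+$. The first term has mean $aE[\hat\tau_1]\le a\lambda_\nu/g$. The $i$th summand is at most $Z_i\mathbf 1_{(Z_i>a\rho_i)}/(gV_i)$. Apply (5), which holds for every $a>0$ with $\beta=(1+a^2/f)^{-f/2}$. □

For example, take $k=1000$, $n_0=3$, $f=50$ and $a=4$. Lemma 8 shows that $g\Delta=7.8$ is valid, with at least 51 second-stage replications per system. Table 1 of Chick (2003) prescribes $g\Delta\approx352$.

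No recalibration of the sample-mean rule can match $7.8$. Indeed, (11) with $x=18$ gives

$$g\Delta\ge18\Pr(T_1\le2)\Pr\Big(\max_{i\ge2}T_i>20\Big)>11.6.$$

The rate of Procedure $OC_f$ is therefore more than twice that of the new rule in this example, whatever valid $g$ it uses.

## 6 CONCLUSIONS

For many independent normal systems with large variances, a two-stage expected opportunity cost guarantee can be obtained with close to one third of the replications that equal allocation needs when the variance is known. No two-stage procedure does better asymptotically. A small first stage already captures much of this gain, provided that the second stage has a minimum size and the selection rule accounts for the realized precisions.

The result has limits. The sharp constants are asymptotic in $k$, and we have not determined how large $k$ must be for deliberate randomization to help. The criterion is the worst-case expectation, and the saving comes from accepting occasional large losses, so it should not be expected under a high-probability guarantee. The exact value of $\gamma_\nu$ for $\nu\ge2$ remains open. So does the question of whether an allocation that uses the first-stage means can attain the bound $\gamma_{n_0}$ in Theorem 1(b).
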